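# Finite Termination of Momentum Sampling Kaczmarz Motzkin Methods: A Sharp Threshold and a Superpolynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Momentum Sampling Kaczmarz Motzkin* (MSKM) method of Morshed and Noor-E-Alam solves $m$ linear inequalities using a sample size $\beta$, a projection parameter $\delta$ and a heavy ball parameter $\gamma$. Its known guarantees give approximately feasible points. For constant parameters with $0<\delta<2(1-\gamma)$, we determine how far these guarantees can be improved to exact feasibility. The answer is a threshold $\delta_*(\gamma)$, defined by a scalar recurrence, which lies in this range exactly when $\gamma>1/2$. Suppose that the feasible region is full-dimensional and that every feasible point has at least $\beta-1$ inactive constraints. If $\delta\ge\delta_*(\gamma)$, then almost surely only finitely many iterates are infeasible, and their number has a geometric tail. If $\delta<\delta_*(\gamma)$, there is such a system in the plane, with a starting point from which no sequence of samples reaches feasibility. Finally, we show that the termination time need not be polynomial. For fixed parameters in the terminating range and $\beta=1$, we give planar systems with Hoffman constant $O(m)$ on which it is superpolynomial in $m$, and we find the exact limit of its logarithm divided by $(\log m)^2$.

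**Keywords:** Kaczmarz Method · Motzkin Method · Linear Feasibility · Heavy Ball Momentum · Finite Termination · Lower Bounds

## 1 Introduction

We study the linear feasibility problem
$$Ax\le b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$
and ask when a projection method with momentum solves it exactly after finitely many steps.

The question goes back to the relaxation method of Agmon [1] and Motzkin and Schoenberg [18]. If the feasible region is full-dimensional, repeated reflection in the most violated constraint terminates [18]. Reflection corresponds to the projection parameter $\delta=2$, where the usual linear convergence estimate gives no decrease. Goffin [6] proved termination for $\delta$ close enough to $2$, in a range that depends on the system. Narrow wedges prevent any single $\delta<2$ from working for all systems, and the running time can be exponential in the input length [7, 21]. Another way to obtain termination, developed by Polyak [20] and by Kolobov, Reich and Zalas [12], is to lengthen each correction by an additive amount.

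Randomized methods for (1) have mainly been studied through their rates. Leventhal and Lewis [13] proved linear convergence of randomized projections. De Loera, Haddock and Needell [3] introduced the *Sampling Kaczmarz Motzkin* (SKM) method, which corrects the most violated constraint in a random sample. Following work of Loizou and Richtárik [14] on linear equations, Morshed and Noor-E-Alam [16, 17] added Polyak's heavy ball term [19]. Lower bounds for the heavy ball method [4, 8, 11] also concern rates, or the failure to converge.

We show that sampling and momentum together give a property that neither gives alone. In an explicit window of constant parameters, MSKM converges linearly on every feasible system. It also terminates on every full-dimensional one, under a mild restriction on the sample size. To our knowledge, termination of MSKM in this range was not known. We then construct examples showing that the lower edge of the window is exact and that termination can take superpolynomial time.

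**Outline.** Section 2 recalls the method and summarizes our contributions. Section 3 defines the threshold. Section 4 states the main results, and Section 5 concludes. Appendix 1 contains the technical lemmas, and Appendix 2 proves the theorems.

**Notation.** The rows of $A$ are $a_i^T$, and $P=\{x:Ax\le b\}$. We write $d(x,P)$ for the Euclidean distance to $P$, and $s^+=\max\{s,0\}$. The Hoffman constant $L$ is the least number with $d(x,P)\le L\|(Ax-b)^+\|$ for all $x$. It is finite when $P\ne\emptyset$ [9]. The largest number of constraints active at a point of $P$ is denoted by $\nu$. Logarithms are natural.

## 2 Momentum Projection Methods & Our Contributions

**The MSKM method.** Start with $x_1=x_0$. At step $k\ge1$, draw a uniformly random set $\tau_k$ of $\beta$ constraints, independently of the past. Let $i_k\in\tau_k$ have the largest residual, put $r_k=(a_{i_k}^Tx_k-b_{i_k})^+$, and, for unit rows, set
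$$x_{k+1}=x_k-\delta r_ka_{i_k}+\gamma(x_k-x_{k-1}). \tag{2}$$
The case $\gamma=0$ is SKM. The cases $\beta=1$ and $\beta=m$ are the randomized Kaczmarz and Motzkin methods with momentum.

**Known guarantees.** The paper [16] gives linear rates under system-dependent restrictions on $(\delta,\gamma)$, and an $O(1/k)$ rate for Cesàro averages when $0<\delta<2(1-\gamma)$. For rational data it also bounds, by a geometric sequence, the probability of not having found a *certificate of feasibility*. Such a certificate is a point whose violation is small enough to prove $P\ne\emptyset$. It need not belong to $P$.

### 2.1 Summary of Our Contributions

**Exact feasibility.** Suppose that $P$ is full-dimensional, $\beta\le m-\nu+1$ and $\delta_*(\gamma)\le\delta<2(1-\gamma)$. We prove a geometric bound on the probability of not having reached $P$ itself.

**Sharpness.** The conclusion fails for every $\delta<\delta_*(\gamma)$. It also fails when the sample contains all the constraints.

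**Termination time.** For fixed parameters in the window and $\beta=1$, no polynomial in $m$ and $L$ bounds the time to exact feasibility, even in the plane.

| Parameters | Sample size | Behavior on full-dimensional systems | Source |
|---|---|---|---|
| $\gamma=0,\ \delta=2$ | $\beta=m$ | always terminates | [18] |
| $\delta_*(\gamma)\le\delta<2(1-\gamma)$ | $\beta\le m-\nu+1$ | terminates almost surely | Theorem 4.1 |
| $0<\delta<\delta_*(\gamma)$ | any | may never terminate | Theorem 4.2 |
| $0<\delta<2(1+\gamma)$ | $\beta=m$ | may never terminate | Theorem 4.2 |
| $\delta_*(\gamma)\le\delta<2(1-\gamma)$ | $\beta=1$ | may need $m^{\Omega(\log m)}$ steps with $L=O(m)$ | Theorem 4.4 |

## 3 Technical Tools

**Assumptions.** Throughout, $P\ne\emptyset$, $\|a_i\|=1$, $\delta>0$ and $0\le\gamma<1$. Ties are broken by the smallest index.

**States.** As in [5, 14, 16], put
$$\omega=\frac{\delta}{1-\gamma},\qquad z_k=x_k+\frac{\gamma}{1-\gamma}(x_k-x_{k-1}).$$
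The condition $\delta<2(1-\gamma)$ reads $\omega<2$, and (2) becomes
$$z_{k+1}=z_k-\omega r_ka_{i_k},\qquad x_{k+1}=\gamma x_k+(1-\gamma)z_{k+1}. \tag{3}$$
We call $(x,z)$ a *state* and give it the norm $\max\{\|x\|,\|z\|\}$. Let $F_i$ be the map (3) when constraint $i$ is selected. A step is a *correction* if $r_k>0$ and a *glide* otherwise. Two facts follow directly from (3).

- **(F1)** Each $F_i$ is $(1+\omega)$-Lipschitz.
- **(F2)** A glide does not increase the distance to any state $(p,p)$. A correction multiplies this distance by at most $1+\omega$, provided $p$ satisfies the selected constraint.

Iterating (3) gives, for $k\ge l$,
$$x_k=\gamma^{k-l}x_l+(1-\gamma^{k-l})z_l-\omega\sum_{j=l}^{k-1}(1-\gamma^{k-j})r_ja_{i_j}. \tag{4}$$

**Effective relaxation.** Let $\xi_k$ be the iterates for the single inequality $\xi\le0$, started at $1$:
$$\xi_0=\xi_1=1,\qquad \xi_{k+1}=\xi_k-\delta\xi_k^++\gamma(\xi_k-\xi_{k-1}).$$
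By (4),
$$\xi_k=1-\omega\sum_{j=1}^{k-1}(1-\gamma^{k-j})\xi_j^+ . \tag{5}$$
Define
$$\Lambda_t=\omega\sum_{j=1}^t\xi_j^+,\qquad \Lambda=\Lambda(\delta,\gamma)=\lim_{t\to\infty}\Lambda_t.$$
The sequence $\xi_k$ is nonincreasing. If it stays positive, (5) gives $\delta\sum_{j\ge1}\xi_j\le1$. Hence $\Lambda$ is always finite, $\xi_k\to1-\Lambda$, and $\Lambda\ge1$.

Suppose that $r=a_i^Tz-b_i>0$. Applying $F_i$ to the state $(z,z)$ exactly $t$ times changes its second component to $z-\Lambda_tra_i$. As $t\to\infty$, both components converge to
$$z-\Lambda ra_i. \tag{6}$$

**Lemma 3.1.** *For each $\gamma\in[0,1)$ there is a number $\delta_*(\gamma)$ such that $\Lambda\ge2$ if and only if $\delta\ge\delta_*(\gamma)$. If $\gamma\le1/2$, then $\delta_*(\gamma)=2(1-\gamma)$. If $\gamma>1/2$, then*
$$(1-\sqrt\gamma)^2<\delta_*(\gamma)\le\min\left\{1-\sqrt{2\gamma-1},\ 8(1-\gamma)^2\right\}<2(1-\gamma).$$
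*Moreover, $\delta_*(\gamma)=1-\sqrt{2\gamma-1}$ for $1/2\le\gamma\le5/8$.*

*Proof.* See Appendix 1. ∎

Our parameter window is
$$\mathcal W=\{(\delta,\gamma):\ \omega<2\le\Lambda\}=\{(\delta,\gamma):\ \tfrac12<\gamma<1,\ \delta_*(\gamma)\le\delta<2(1-\gamma)\}.$$
For $\gamma=5/8$ it consists of $1/2\le\delta<3/4$. As $\gamma\to1$, the threshold has order $(1-\gamma)^2$, so the window fills almost all of the interval $0<\delta<2(1-\gamma)$.

When $\omega<2$, let $\chi$ be the least nonnegative number such that
$$\Lambda_t-1\le e^{\chi(t-1)}\qquad\text{for all }t\ge1. \tag{7}$$
It exists because $\Lambda_1=\omega<2$ and $\Lambda<\infty$. It is positive exactly when $\Lambda>2$, and in that case equality holds in (7) for some $t\ge2$.

## 4 Finite Termination of the MSKM Method

We study the two random variables
$$T=\inf\{k\ge1:x_k\in P\},\qquad N_{\inf}=\#\{k\ge1:x_k\notin P\}.$$

### 4.1 Geometric Interpretation

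An isolated correction followed by many glides acts as a relaxation step with parameter $\omega$. Repeated selection of one constraint acts as a relaxation step with parameter $\Lambda$. In the window, the first move is shorter than a reflection and the second is at least a reflection. The method therefore contracts on average, while sampling occasionally supplies the reflections of Motzkin and Schoenberg.

For example, $(\delta,\gamma)=(1/2,7/10)$ gives $\omega=5/3$. The iterates $\xi_k$ are $1,\ 1/2,\ -1/10,\dots$ and tend to $-3/2$. Thus $\Lambda=5/2$ and $\chi=\log(3/2)$. This example also shows that the distance to a feasible point can increase, contrary to a lemma in Appendix 1 of [16]. We do not use that lemma.

Overshooting a single halfspace is not enough for termination. Below the threshold, oscillations across a narrow wedge shrink under every order of the constraints, and the iterates stay behind its apex. To make this precise, let $m\ge2$ and $0<\theta<\pi/4$. Let $\mathsf S(m,\theta)$ be the following system in $x=(s,\eta)\in\mathbb R^2$:
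$$a_\pm^Tx\le0,\quad a_\pm=(\pm\cos\theta,\sin\theta),\qquad\qquad \eta\le j\quad(j=2,\dots,m-1).$$
The last $m-2$ constraints are redundant. The feasible region is full-dimensional and $\nu=2$. Moving a point downward until it is feasible shows that $L\le1/\sin\theta$. On this system we always start at $x_0=(0,1)$.

### 4.2 Termination Results for the MSKM Algorithm

**Theorem 4.1.** *Let $(\delta,\gamma)\in\mathcal W$, let $P$ be full-dimensional, and let $1\le\beta\le m-\nu+1$. There are $C>0$ and $\rho\in(0,1)$, depending on $A,b,\beta,\delta,\gamma$, such that for all $x_0$ and all $k\ge1$,*
$$\mathbb P(T>k)\le\mathbb P(N_{\inf}\ge k)\le C\left(1+d(x_0,P)^2\right)\rho^k.$$
*In particular, almost surely all sufficiently late iterates lie in $P$.*

*Proof.* See Appendix 2. ∎

**Remark.** The restriction on the sample size always holds for $\beta=1$. If at most $n$ constraints are active at any feasible point, it allows every $\beta\le m-n+1$. The proof uses compactness and does not give explicit values of $C$ and $\rho$.

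**Theorem 4.2.** *Suppose that either*

1. *$0<\delta<\delta_*(\gamma)$ and $\beta$ is arbitrary, or*
2. *$0<\delta<2(1+\gamma)$ and $\beta=m$.*

*There is $\theta_0=\theta_0(\delta,\gamma)>0$ such that, on $\mathsf S(m,\theta)$ with $m\ge2$ and $\theta\le\theta_0$, we have $T=\infty$ for every sequence of samples.*

*Proof.* See Appendix 2. ∎

For parameters in $\mathcal W$, the method on such a wedge terminates almost surely with $\beta=m-1$ and never terminates with $\beta=m$. So the bound $m-\nu+1$ cannot be increased in general.

**Corollary 4.3.** *Fix $\beta\ge1$ and $0<\delta<2(1-\gamma)$. MSKM terminates almost surely, from every starting point and on every full-dimensional system with $\beta\le m-\nu+1$, if and only if $\gamma>1/2$ and $\delta\ge\delta_*(\gamma)$.*

*Proof.* Combine Lemma 3.1, Theorem 4.1 and Theorem 4.2 with $m=\beta+1$. ∎

The next theorem determines the cost of exact feasibility on narrow wedges.

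**Theorem 4.4.** *Fix $(\delta,\gamma)\in\mathcal W$ and run MSKM with $\beta=1$ on $\mathsf S(m,1/m)$. As $m\to\infty$,*
$$\frac{\log T}{(\log m)^2}\longrightarrow\frac2\chi\qquad\text{in probability},$$
*where the limit is $+\infty$ if $\chi=0$.*

*Proof.* See Appendix 2. ∎

**Remark.** On these systems, Lemma A.1 gives $\mathbb E\,d(x_k,P)^2\le\varepsilon$ after $O(m^3\log(2/\varepsilon))$ steps, for $0<\varepsilon<1$. Thus approximate feasibility takes polynomial time, while exact feasibility does not.

## 5 Conclusion

In the range $0<\delta<2(1-\gamma)$, the certificate of feasibility can be replaced by a feasible iterate, on all full-dimensional systems with $\beta\le m-\nu+1$, exactly when $\Lambda\ge2$. This requires $\gamma>1/2$, and the waiting time can be superpolynomial. We leave two questions open.

**Explicit bounds.** Theorem 4.4 is sharp for one family of systems. We do not know the worst termination time over all systems with given $m$ and $L$.

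**System-dependent parameters.** Our lower bound fixes $(\delta,\gamma)$ before $m$ grows. It does not exclude polynomial termination when $\gamma$ approaches $1$ at a rate chosen from the system.

## Appendix 1

The first lemma is a routine extension of the Cesàro estimate in [16], whose argument comes from [5, 14]. We add a velocity term to obtain a linear rate.

**Lemma A.1.** *Let $0<\gamma<1$, $\omega<2$, $\mu=1/(mL^2)$ and $D_k=d(x_k,P)+\|z_k-x_k\|$. There are $c_0\in(0,1)$ and $C_0>0$, depending only on $(\delta,\gamma)$, such that for every $\beta$ and every initial state,*
$$\mathbb E D_{k+1}^2\le C_0(1-c_0\mu)^kD_1^2.$$
*The states converge almost surely to some $(p,p)$ with $p\in P$.*

*Proof.* Since $\gamma>0$, every initial state comes from some pair $x_0,x_1$. Put
$$v_k=x_k-x_{k-1},\qquad \alpha=\frac{\gamma}{1-\gamma},\qquad f(x)=\frac12\mathbb E_\tau\max_{i\in\tau}\left((a_i^Tx-b_i)^+\right)^2.$$
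A maximum is at least an average, so $\mu\,d(x,P)^2\le2f(x)\le d(x,P)^2$. In particular $\mu\le1$.

Let $\mathbb E_k$ denote expectation given the past. Then $\mathbb E_kr_k^2=2f(x_k)$, and $\mathbb E_k[r_ka_{i_k}]$ is a subgradient of the convex function $f$ at $x_k$. Let $p$ be the projection of $z_k$ onto $P$. Expand $\|z_{k+1}-p\|^2$, using $z_k=x_k+\alpha v_k$ and $r_ka_{i_k}^T(x_k-p)\ge r_k^2$. This gives
$$\mathbb E_kd(z_{k+1},P)^2\le d(z_k,P)^2-2\omega(2-\omega)f(x_k)-2\omega\alpha\left(f(x_k)-f(x_{k-1})\right).$$
Also $v_{k+1}=\gamma v_k-(1-\gamma)\omega r_ka_{i_k}$, so convexity gives
$$\mathbb E_k\|v_{k+1}\|^2\le\gamma\|v_k\|^2+2\delta\omega f(x_k).$$
Therefore $\Psi_k=d(z_k,P)^2+2\omega\alpha f(x_{k-1})+\frac{2-\omega}{2\delta}\|v_k\|^2$ satisfies
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\omega(2-\omega)f(x_k)-\frac{2-\omega}{2\omega}\|v_k\|^2.$$
Up to factors depending only on $(\delta,\gamma)$, the quantity $\Psi_k$ equals $D_k^2$ and the decrease is at least $\mu D_k^2$. This proves the bound. It follows that $\sum_kD_k<\infty$ almost surely, which gives convergence. ∎

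The next lemma will show that delaying corrections cannot increase their total effect.

**Lemma A.2.** *Suppose that $u_1,\dots,u_t\ge0$ satisfy*
$$u_i+\omega\sum_{j<i}(1-\gamma^{i-j})u_j\le Z\qquad(1\le i\le t).$$
*Then $\omega\sum_ju_j\le\Lambda_tZ$.*

*Proof.* Multiply the $i$th inequality by $\xi_{t+1-i}^+$ and sum. By (5), the coefficient of $u_j$ is $\xi_l^++1-\xi_l\ge1$, where $l=t+1-j$. The right side is $Z\Lambda_t/\omega$. ∎

**Proof of Lemma 3.1.** Fix $\gamma$, let $\delta<\delta'$, and use primes for quantities at $\delta'$. By (5), the positive terms of $(\delta/\delta')\xi_i$ satisfy the hypothesis of Lemma A.2 at $\delta'$ with $Z=1$. The positive terms of $\xi_i'$ satisfy it at $\delta$. Hence
$$\Lambda\le\Lambda'\le(\delta'/\delta)\Lambda.$$
So $\Lambda$ is continuous and nondecreasing in $\delta$.

For $\delta\ge1$ we have $\xi_2\le0$ and $\Lambda=\omega$. This settles $\gamma<1/2$, so assume $\gamma\ge1/2$. At $\delta=(1-\sqrt\gamma)^2$, the sequence is $\xi_k=(1+k(\gamma^{-1/2}-1))\gamma^{k/2}$, and $\Lambda=1$. Thus $\delta_*$ exists and exceeds $(1-\sqrt\gamma)^2$.

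For $\delta\le1$,
$$\Lambda_2=\frac{\delta(2-\delta)}{1-\gamma},\qquad \xi_3=(1-\delta)^2-\gamma\delta.$$
At $\delta_0=1-\sqrt{2\gamma-1}$ we have $\Lambda_2=2$, so $\delta_*\le\delta_0$. When $\gamma>1/2$, we have $\sqrt{2\gamma-1}>2\gamma-1$, that is, $\delta_0<2(1-\gamma)$. If $1/2\le\gamma\le5/8$, then $\xi_3<0$ near $\delta_0$. Hence $\Lambda=\Lambda_2<2$ just below $\delta_0$, and $\delta_*=\delta_0$.

Finally, put $w=\sqrt{2/\delta}$ and $t=\lceil w\rceil$. The numbers $u_j=1$ satisfy Lemma A.2 with $Z=\delta tw$, because each left side is at most $1+\delta t(t-1)/2\le\delta tw$. Thus $\Lambda\ge\sqrt{\delta/2}/(1-\gamma)$, and $\delta_*\le8(1-\gamma)^2$. ∎

**Lemma A.3.** *For $(\delta,\gamma)\in\mathcal W$ there is an integer $\ell$ such that, from any state, the same constraint cannot be corrected in $\ell$ consecutive steps.*

*Proof.* During such steps its residual satisfies $s_{k+1}=(1+\gamma-\delta)s_k-\gamma s_{k-1}$. By Lemma 3.1, $(1-\sqrt\gamma)^2<\delta<1$. The characteristic roots are therefore $\sqrt\gamma e^{\pm i\phi}$ with $0<\phi<\pi$. A sequence $c\gamma^{k/2}\cos(k\phi+\psi)$ has at most $\pi/\phi+1$ consecutive positive terms. ∎

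For a set $I$ of constraints, let $P_I$ be the region they define. An *$I$-route* is an infinite sequence of states obeying two rules:

- A state with $x\in P_I$ is followed by a glide.
- Any other state is followed by its image under some $F_i$ with $i\in I$.

The *cost* of the route is the number of its states with $x\notin P_I$. It bounds the number of corrections. The following lemma is the main step toward Theorem 4.1.

**Lemma A.4.** *Let $(\delta,\gamma)\in\mathcal W$, and let the cone $\mathcal K=\{x:a_i^Tx\le0,\ i\in I\}$ have nonempty interior. There is $N$ such that every state starts an $I$-route of cost at most $N$.*

*Proof.* We use induction on $|I|$. For $I=\emptyset$ the cost is zero. Otherwise, let $N'$ be a bound valid for all proper subsets of $I$. Components orthogonal to all the $a_i$ play no role, so we may assume that the $a_i$ span the space. The active set at any nonzero point of $\mathcal K$ is then a proper subset of $I$.

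Call a state *tame* if the minimal cost is bounded on a neighborhood of it. Minimal cost is invariant under positive scaling. By compactness of the unit sphere, it suffices to show that every nonzero state is tame.

The tame states form an open set. By continuity, a state is tame if its image under some $F_i$ is tame. Consequently,
$$\text{a state is tame if some route from it converges to a tame state.} \tag{8}$$

*Step 1: $(p,p)$ is tame for $p\in\mathcal K\setminus\{0\}$.* Let $J$ be the active set at $p$. From a state within $\varepsilon$ of $(p,p)$, take a $J$-route of cost at most $N'$. By (F2), it stays within $(1+\omega)^{N'}\varepsilon$ of $(p,p)$. For small $\varepsilon$ it never violates a constraint in $I\setminus J$. It is then an $I$-route of the same cost.

*Step 2: $(x,z)$ is tame if $u^Tz>0$ for some $u\in\mathcal K$.* By Lemma A.1 with $\beta=1$, some route converges to a state $(p,p)$ with $p\in\mathcal K$. The quantity $u^Tz$ never decreases, because $u^Ta_i\le0$. Thus $p\ne0$, and Step 1 and (8) apply.

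*Step 3: $(z,z)$ is tame for $z\ne0$.* Step 2 covers all $z$ outside the polar cone
$$\mathcal K^\circ=\{z:u^Tz\le0\text{ for all }u\in\mathcal K\}.$$
Since $\mathcal K\cap\mathcal K^\circ=\{0\}$, compactness gives $\sigma>0$ with $\max_ia_i^Tz\ge\sigma\|z\|$ on $\mathcal K^\circ$. Since $\mathcal K$ has an interior point, we can fix $u$ with $a_i^Tu\le-1$ for all $i$.

For $z\in\mathcal K^\circ\setminus\{0\}$, choose $i$ maximizing $r=a_i^Tz$. By (6), repeating $F_i$ gives a route converging to $(z',z')$, where $z'=z-\Lambda ra_i$. As $\Lambda\ge2$,
$$\|z'\|^2=\|z\|^2+\Lambda(\Lambda-2)r^2\ge\|z\|^2,\qquad u^Tz'\ge u^Tz+2\sigma\|z\|.$$
Iterating the map $z\mapsto z'$ therefore leaves $\mathcal K^\circ$ after finitely many rounds. Apply (8) backward through these rounds.

*Step 4: $(x,z)$ is tame for $z\ne0$.* Fix $i\in I$ and repeat $F_i$. By Lemma A.1 for this one constraint, the states converge to some $(z',z')$. By Step 3 and (8), it suffices to show that $z'\ne0$.

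Suppose that $z'=0$. Then some step $k$ is a correction, so $a_i^Tx_k>0$. The sequence $a_i^Tz_j$ is nonincreasing with limit zero, so it is nonnegative. By (3), $a_i^Tx_{j+1}\ge\gamma a_i^Tx_j>0$ for all $j\ge k$. This contradicts Lemma A.3.

By compactness and scaling, Step 4 shows that, for every $B$,
$$\text{the minimal cost is bounded on }\{(x,z):\|x\|\le B\|z\|\}. \tag{9}$$

*Step 5: $(\bar x,0)$ is tame for $\|\bar x\|=1$.* If $\bar x\notin\mathcal K$, one correction makes $z$ nonzero, and Step 4 applies. Otherwise let $J$ be the active set at $\bar x$. Choose $\varepsilon>0$ so that $(N'+2)\varepsilon\le1$ and all points within $(N'+2)\varepsilon$ of $\bar x$ satisfy the constraints in $I\setminus J$.

Take any state $(x_0,z_0)$ with $\|x_0-\bar x\|<\varepsilon$. Follow a $J$-route $(x_k,z_k)_{k\ge0}$ of cost at most $N'$. Let $t\ge1$ be the first index with $\|z_t\|>\varepsilon\gamma^t$, allowing $t=\infty$. For $k<t$,
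$$\gamma^{-k}x_k=x_0+(1-\gamma)\sum_{j=1}^k\gamma^{-j}z_j.$$
The sequence $z_1,\dots,z_k$ consists of at most $N'+1$ constant blocks. A block ending at index $l$ contributes a vector of norm at most $\gamma^{-l}\|z_l\|\le\varepsilon$. Hence $\|\gamma^{-k}x_k-\bar x\|\le(N'+2)\varepsilon$, and $x_k$ satisfies the constraints in $I\setminus J$.

The route is thus an $I$-route up to time $t$, with at most $N'$ infeasible states before that time. If $t=\infty$, we are done. Otherwise
$$\|x_t\|\le2\gamma^t+\|z_t\|\le(1+2/\varepsilon)\|z_t\|,$$
and (9) bounds the cost of continuing from there. ∎

For the negative results we need two linear maps of $y=(s,\zeta)\in\mathbb R^2$:
$$M_0(s,\zeta)=(\gamma s+(1-\gamma)\zeta,\ \zeta),\qquad M_1(s,\zeta)=M_0(s,\zeta-\omega s).$$
They describe a glide and a correction across a wedge of zero angle. Defining a norm by a supremum over products is a standard device for switched systems [2]. Worst-case switching for second-order systems in continuous time is studied in [15]. Here Lemma A.2 supplies the exact discrete bound.

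**Lemma A.5.**

1. *If $\Lambda<2$, there are a norm $V$ and $\kappa<1$ with $V(M_0y)\le V(y)$ and $V(M_1y)\le\kappa V(y)$.*
2. *If $\omega<2$ and $h>\chi$, there are a norm $V$, an integer $g\ge1$ and $\kappa<1$ with*
$$V(M_0y)\le V(y),\qquad V(M_1y)\le e^hV(y),\qquad V(M_1M_0^gy)\le\kappa V(y).$$

*Proof.* Consider a finite word $(\iota_k)$ in $\{0,1\}$ and the sequence $y_{k+1}=M_{\iota_k}y_k$. Call step $k$ a *kick* if $\iota_k=1$ and $s_k\ne0$. All other steps act as $M_0$. Divide the sequence of kicks into maximal groups, called *passes*, on which $s_k$ has constant sign. Let pass $l$ contain $t_l$ kicks, and let $Z_l=\|y_k\|_\infty$ at its first kick. By symmetry we describe only positive passes.

Let the kicks of such a pass occur at $k_1<k_2<\cdots$. The scalar form of (4), started at $k_1$, gives
$$s_{k_i}+\omega\sum_{j<i}(1-\gamma^{k_i-k_j})s_{k_j}\le Z_l.$$
Since $k_i-k_j\ge i-j$, Lemma A.2 yields
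$$\omega\sum_i|s_{k_i}|\le\Lambda_{t_l}Z_l. \tag{10}$$
The left side is the total change of $\zeta$ during the pass.

Call a pass *aligned* if, at its first kick, $\zeta$ has the sign of $s$ and $|\zeta|\ge|s|$. Every pass after the first is aligned. Indeed, at the first negative kick after a positive pass, $s$ is a convex combination of the current $\zeta$ and the positive value of $s$ at the preceding kick. Hence $\zeta\le s<0$.

An aligned positive pass starts with $\zeta=Z_l$. By (10), it ends with
$$(1-\Lambda_{t_l})Z_l\le\zeta\le Z_l. \tag{11}$$
The first pass, aligned or not, ends with $|\zeta|\le(1+\Lambda)\|y_1\|_\infty$.

*Part 1.* If pass $l\ge2$ is followed by another pass, then $\zeta$ has changed sign, and (11) gives $Z_{l+1}\le(\Lambda-1)Z_l$. Summing (10) gives $\sum_k\iota_k|s_k|\le C\|y_1\|_\infty$, uniformly over words. The identity
$$\zeta_{k+1}-s_{k+1}=\gamma(\zeta_k-s_k-\omega\iota_ks_k)$$
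gives the same kind of bound for $\sum_k|\zeta_k-s_k|$. Therefore
$$V(y_1)=\sup_{\text{words}}\sum_k\left(|\zeta_k-s_k|+\iota_k|s_k|\right)$$
is a finite seminorm. Prepending a letter $\iota$ shows that
$$V(y)\ge|\zeta-s|+\iota|s|+V(M_\iota y).$$
Thus $V$ is a norm. Since it is equivalent to the norm $|\zeta-s|+|s|$, both assertions follow.

*Part 2.* By (7) and (11), an aligned pass with $t$ kicks multiplies $|\zeta|$ by at most $e^{\chi(t-1)}$. A word containing $j$ ones therefore ends with $|\zeta_{\rm end}|\le(1+\Lambda)e^{\chi j}\|y_1\|_\infty$. Define
$$V(y_1)=\sup_{\text{words}}e^{-hj}|\zeta_{\rm end}|,$$
including the empty word. This finite seminorm dominates $|\zeta|$ and $e^{-h}|\zeta-\omega s|$, so it is a norm. Prepending a letter gives the first two inequalities.

From $\mathbf 1=(1,1)$, every pass is aligned. Applying $M_1$ and then a word with $j$ ones gives $|\zeta_{\rm end}|\le e^{\chi j}$. When $j=0$, it gives $|\zeta_{\rm end}|=|1-\omega|$. Thus
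$$V(M_1\mathbf 1)\le\max\{|1-\omega|,e^{\chi-h}\}<1.$$
As $g\to\infty$, the matrix $M_0^g$ converges to the map $y\mapsto\zeta\mathbf 1$. Since $|\zeta|\le V(y)$, the third inequality holds for large $g$. ∎

On $\mathsf S(m,\theta)$, write $x=(s,\eta)$, $z=(\zeta,H)$ and $y=(s,\zeta)$. Along every run from $(0,1)$, the coordinate $H$ is nonincreasing and $H\le\eta\le1$. In particular, the redundant constraints are never violated.

Call a state *regular* if $0<H\le\eta\le2H$. A regular state violates at least one wedge constraint, because $a_+^Tx+a_-^Tx=2\eta\sin\theta>0$. Given a norm $V$, define the *ratio* of a regular state by $R=V(y)/(\theta H)$. The initial state is regular and has ratio zero.

**Lemma A.6.** *Given $V$ and $\varepsilon>0$, there are $c,K>0$, independent of $m$ and $\theta$, with the following property. If a state of the run is regular and $\theta^2(R+1)\le c$, then the next state is regular. After a glide, $y'=M_0y$ and $H'=H$. After a correction,*
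$$R'\le(1+\varepsilon)\frac{V(M_1y)}{\theta H}+K.$$

*Proof.* The assertions about a glide follow from (3). A correction has residual
$$r=\pm s\cos\theta+\eta\sin\theta\le C\theta H(R+1),$$
where $C$ depends only on $V$. Thus $H'=H-\omega r\sin\theta\ge(1-C\omega c)H$. Choose $c\le1$ so small that
$$H'\ge\max\left\{\frac1{1+\varepsilon},\frac{2\gamma}{1+\gamma}\right\}H.$$
Then $H'\le\eta'\le2\gamma H+(1-\gamma)H'\le2H'$, so the next state is regular. Moreover,
$$y'=M_1y+e\,(1-\gamma,1),\qquad e=\omega(s\sin^2\theta\mp\eta\sin\theta\cos\theta).$$
Since $\theta^2R\le1$, we have $|e|\le C'\theta H$ with $C'$ depending only on $V$ and $\omega$. Apply $V$ and divide by $\theta H'$. ∎

## Appendix 2

### Proof of Theorem 4.1

Call a set $J$ of constraints *admissible* if they are all active at some common point of $P$. Then $|J|\le\nu$, and $P_J$ is a translate of a cone with nonempty interior. Let $N\ge1$ be a bound from Lemma A.4 that is valid for every admissible set.

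If $J$ is not admissible, then
$$\min_{p\in P}\max_{i\in J}(b_i-a_i^Tp)>0,$$
because this linear program attains its minimum. There are finitely many sets $J$. Hence there is $\varepsilon_0>0$ such that
$$J(p)=\{i:b_i-a_i^Tp\le\varepsilon_0\}$$
is admissible for every $p\in P$. Put $\varepsilon=\varepsilon_0(1+\omega)^{-N}$.

Suppose that $D_k\le\varepsilon$, and let $p$ be the projection of $x_k$ onto $P$. The state is within $\varepsilon$ of $(p,p)$. Take a $J(p)$-route from it of cost at most $N$. By (F2), the route stays within $\varepsilon_0$ of $(p,p)$. It therefore satisfies all constraints outside $J(p)$.

MSKM follows this entire route with probability at least $p_0=\binom m\beta^{-N}$. At a feasible state, every sample produces the required glide. At an infeasible state, the prescribed map $F_i$ is produced by any sample consisting of $i$ and $\beta-1$ indices outside $J(p)$. Such a sample exists because $m-|J(p)|\ge\beta-1$. At most $N$ samples have to be prescribed.

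Apply this at the time of the $j$th infeasible iterate, which is a stopping time and is at least $j$. With $q_j=\mathbb P(N_{\inf}\ge j)$, Lemma A.1 and Markov's inequality give
$$q_{j+N}\le(1-p_0)q_j+\sum_{k\ge j}\mathbb P(D_k>\varepsilon)
\le(1-p_0)q_j+\frac{C_0\,d(x_0,P)^2}{c_0\mu\varepsilon^2}(1-c_0\mu)^{j-1}.$$
Iterating this recurrence gives $q_j\le C(1+d(x_0,P)^2)\rho^j$ for any $\rho<1$ larger than both $(1-p_0)^{1/N}$ and $1-c_0\mu$. Finally, $T>k$ implies $N_{\inf}\ge k$. ∎

### Proof of Theorem 4.2

In case 1 we have $\Lambda<2$. Take $V$ and $\kappa$ from part 1 of Lemma A.5. Choose $\varepsilon>0$ with $\kappa_1=(1+\varepsilon)\kappa<1$, and take $c,K$ from Lemma A.6. Put $R_*=K/(1-\kappa_1)$ and choose $\theta_0$ with $\theta_0^2(R_*+1)\le c$.

From a regular state with $R\le R_*$, a glide gives $R'\le R$. A correction gives $R'\le\kappa_1R+K\le R_*$. By induction every state is regular, and hence infeasible.

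In case 2, the characteristic polynomial of $M_1$ is $\lambda^2-(1+\gamma-\delta)\lambda+\gamma$. Both roots lie in the open unit disk, so some norm satisfies $V(M_1y)\le\kappa V(y)$ with $\kappa<1$. Since $\beta=m$, every step from a regular state is a correction. The same induction applies. ∎

### Proof of Theorem 4.4

Here $\theta=1/m$, and $m$ is large in terms of the fixed parameters. Call a step a *hit* if it samples one of the two wedge constraints. Each step is a hit with probability $2/m$, and all other steps are glides.

**Lower bound.** We bound a high moment of the ratio, in the spirit of Kesten's theory of random recurrences [10]. Fix $h'>h>\chi$, and take $V,g,\kappa$ from part 2 of Lemma A.5. Choose $\varepsilon>0$ such that
$$\kappa_1=(1+\varepsilon)\kappa+\varepsilon<1,\qquad B=(1+\varepsilon)e^h+\varepsilon<e^{h'}.$$
Take $c,K$ from Lemma A.6 and put $K_1=K/\varepsilon$.

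Let $R_j$ be the ratio just after the $j$th hit, with $R_0=0$, and let $Y_j=\max\{R_j,K_1\}$. Let $j^*$ be the first $j$ with $Y_j>cm^2/2$. By Lemma A.6, all states up to and including the one after hit $j^*$ are regular. Hence $T\ge j^*$.

Condition on the run up to hit $j$, with $j<j^*$. The next hit falls into at least one of three cases.

- Fewer than $g$ steps intervene before it. This has probability at most $2g/m$, and then $Y_{j+1}\le BY_j$.
- It is a glide. This has probability at most $1/2$, since at least one wedge constraint is violated. Then $Y_{j+1}\le Y_j$.
- It is a correction preceded by at least $g$ glides. Then $Y_{j+1}\le\max\{\kappa_1Y_j,K_1\}$.

Take $q=(\log m)/h'$. Then $B^q=o(m)$ and $\kappa_1^q=o(1)$. On the event $j<j^*$,
$$\mathbb E[Y_{j+1}^q\mid\text{past}]\le\left(\frac{2g}{m}B^q+\frac12+\kappa_1^q\right)Y_j^q+K_1^q\le\frac34Y_j^q+K_1^q.$$
By induction, $\mathbb E[Y_j^q\,\mathbb 1_{\{j^*\ge j\}}]\le4K_1^q$. Markov's inequality and a union bound give
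$$\mathbb P(T\le k)\le\mathbb P(j^*\le k)\le4k\left(\frac{2K_1}{cm^2}\right)^q
=k\exp\left(-\left(\frac2{h'}+o(1)\right)(\log m)^2\right).$$
Since $h'>\chi$ is arbitrary, this proves the lower bound. It also proves the theorem when $\chi=0$.

**Upper bound.** Let $\chi>0$, and fix $t\ge2$ with $\Lambda_t-1=e^{\chi(t-1)}$. For $u=(u_1,u_2)$ put
$$\varphi(u)=\max_\pm a_\pm^Tu=|u_1|\cos\theta+u_2\sin\theta.$$
Considering the two signs of $u_2$ shows that
$$u_2\ge-\|u\|/m^2\quad\Longrightarrow\quad\varphi(u)\ge\|u\|/(2m). \tag{12}$$
Start from any infeasible state that the run can reach. We describe an event, in three stages, on which $P$ is reached within $2m^4$ steps. All estimates are uniform in this state.

*Stage 1: arrange that $z\ne0$ and $\|x\|\le m^2\|z\|$.* If the inequality already holds, then $z\ne0$ because $x\ne0$. Otherwise $\eta\ge H\ge-\|x\|/m^2$, so (12) applies to $x$. With probability at least $1/m$, a most violated constraint is sampled. Then $\|z'\|\ge\omega\|x\|/(3m)$, and hence $\|x'\|\le m^2\|z'\|$.

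*Stage 2: move $z$ past the apex.* While $H>-\|z\|/m^3$, perform the following *round*. Put $r=\varphi(z)$, and let $a\in\{a_+,a_-\}$ attain this value. Require that between $\sqrt m$ and $m$ steps intervene before the next hit. Require also that this hit and the following $t-1$ steps all sample $a$. The probability of a round is
$$\tfrac12\left(1-e^{-2}+o(1)\right)m^{1-t}\ge\tfrac13m^{1-t}.$$

By (12), $\|z\|\le2mr$. The wait reduces $\|x-z\|$ to at most $2m^2\gamma^{\sqrt m}\|z\|$. Comparison with the state $(z,z)$, using (F1), shows that the round ends with
$$z'=z-\Lambda_tra+e,\qquad\|e\|\le r/m^2.$$
Since $\Lambda_t>2$, we have $\|z-\Lambda_tra\|\ge\|z\|$, and so $\|z'\|\ge\|z\|/2$. By (F2), $\|x'\|\le2(1+\omega)^t\|z\|$. The conditions of Stage 1 are therefore preserved.

The other wedge normal $\bar a$ satisfies $\bar a^Ta=-\cos2\theta$ and $\bar a^Tz=2H\sin\theta-r\ge-(1+4/m^3)r$. Consequently,
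$$\varphi(z')\ge(\Lambda_t-1-o(1))\,r,\qquad H'\le H-r/m,\qquad\|z'\|\le3mr. \tag{13}$$

Let $Z$ be the value of $\|z\|$ at the start of this stage. Initially $r\ge Z/(2m)$, and $H\le Z$ throughout. After at most
$$(2+o(1))\frac{\log m}{\log(\Lambda_t-1)}$$
rounds, either the stage has ended or $r\ge2mZ$. In the latter case, (13) shows that one more round gives
$$H'\le-\frac r{2m}\le-\frac{\|z'\|}{6m^2},$$
which ends the stage. Since $\log(\Lambda_t-1)=\chi(t-1)$, this stage succeeds with probability at least $\exp(-(2/\chi+o(1))(\log m)^2)$. It uses $O(m\log m)$ steps.

*Stage 3: enter $P$.* Let $Z'>0$ be the current value of $\|z\|$. We have $H\le-Z'/m^3$ and $d(x,P)+\|z-x\|\le3m^2Z'$. Also $\mu\ge1/(2m^3)$. By Lemma A.1, after $m^4$ further steps the state is, with probability at least $1/2$, within $Z'/m^5$ of some $(p,p)$ with $p\in P$.

Since $H$ is nonincreasing, the second coordinate of $p$ is at most $-Z'/(2m^3)$. One wedge constraint therefore has slack at least $Z'/(4m^4)$ at $p$. With probability $m^{-\ell}$, the next $\ell$ steps all sample the other wedge constraint. By (F2), the first constraint remains satisfied during these steps. By Lemma A.3, at least one of these steps is a glide. At that step both wedge constraints hold, so the iterate lies in $P$.

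Thus, from every reachable infeasible state, $P$ is reached within $2m^4$ steps with probability at least
$$p_m=\exp\left(-\left(\frac2\chi+o(1)\right)(\log m)^2\right).$$
The Markov property gives $\mathbb ET\le1+2m^4/p_m$, and Markov's inequality completes the proof. ∎
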